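# Shallow vs. Deep Sum-Product Networks: A Proof in Two Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two lower bounds by which Delalleau and Bengio separated deep from shallow sum-product networks. The functions and the bounds are exactly theirs. The simplification comes from replacing each input variable by one of two variables, $s$ and $t$. A function of the first family then becomes $as^d+bt^d$ with $d$ even, and a function of the second becomes a form with no missing coefficient. Both proofs allow the shallow network to have weights of any sign.

## 1 Introduction and prior work

A sum-product network [5] builds a polynomial out of products and weighted sums. One hidden layer is enough to write out that polynomial term by term, but the layer may have to be very large. Delalleau and Bengio [3] made this precise for two families of deep networks, $\mathcal F$ and $\mathcal G$. A function in $\mathcal F$ is computed by $n-1$ units, yet needs $2^{\sqrt n-1}$ hidden units in a shallow network with positive weights [3, Corollary 1]. A function in $\mathcal G$ is computed by $2ni+1$ units, yet needs $(n-1)^i$ hidden units in a shallow network with real weights [3, Proposition 3].

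Their proof for $\mathcal F$ uses six lemmas and a proposition. Four of the lemmas serve to determine the shape of the shallow network, and that part relies on the absence of cancellation. Their proof for $\mathcal G$ shows that every monomial of the right degree occurs, by splitting it into factors and routing the factors to distinct units with a matching lemma.

The closest later work is by Martens and Medabalimi [4, Section 6]. They give a short proof, by matrix rank, of a stronger separation for other functions, in the model of decomposable and complete networks. The networks of [3] need not satisfy either condition. Cohen, Sharir and Shashua [2] and Telgarsky [7] prove further separations, including for approximation, again with other functions. Our subject is the original statements about $\mathcal F$ and $\mathcal G$.

Several ingredients below are not new. The case split on the output unit, the count of monomials in $\mathcal F$, and the divisibility and degree argument that ends the proof for $\mathcal G$ come from [3]. Measuring a sum of products by its number of monomials is standard in arithmetic complexity [6]. So is substituting for variables, and examining the real zeros of a form on a plane is a familiar tool in the study of stable polynomials [1]. Our contribution is the choice of two substitutions, which remove the structural analysis for $\mathcal F$ and the matching argument for $\mathcal G$. We do not know of an earlier proof of these bounds that proceeds in this way.

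We fix the model in Section 2, then treat $\mathcal F$ in Section 3 and $\mathcal G$ in Section 4. No proof relies on a cited result.

## 2 Sum-product networks

Inputs range over $\mathbb R^n$, so two networks compute the same function exactly when they compute the same polynomial. A *form* is a homogeneous polynomial.

**Definition 1.** *In a shallow sum-product network, each hidden unit computes either a linear form in the inputs (a sum unit) or a nonconstant monomial, with powers allowed (a product unit). The output is either a linear combination of the hidden units or the product of a nonempty set of them.*[^1] *Weights are arbitrary real numbers.*

This covers both the positive-weight and the "negative-weight" shallow networks of [3].

**Lemma 1.** *If a shallow network with a sum as output computes a form $p$ of degree $d\ge2$, then it has at least as many hidden units as $p$ has monomials.*

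*Proof.* Linear forms contribute nothing in degree $d$, so each monomial of $p$ is one of the hidden units. $\square$

## 3 The family $\mathcal F$

### 3.1 Definition

The networks of this family are complete binary trees whose layers alternate between products and sums. We read them two layers at a time. A member of $\mathcal F_0$ is a single variable. For $i\ge1$, a member of $\mathcal F_i$ is a polynomial in $n=4^i$ variables of the form

$$f=\lambda f_1f_2+\mu f_3f_4,\qquad \lambda,\mu>0,\tag{1}$$

where $f_k$ is a member of $\mathcal F_{i-1}$ in the $k$-th quarter of the variables. The family of [3] is $\mathcal F=\bigcup_{i\ge1}\mathcal F_i$.

### 3.2 Theoretical results

The lower bound is Corollary 1. We reach it in two steps:

1. Count the monomials of $f$ (Proposition 1).
2. Rule out a product as output by restricting $f$ to a plane (Lemma 2).

**Proposition 1.** *Every $f\in\mathcal F_i$ is a form of degree $d=2^i=\sqrt n$ with exactly $2^{d-1}$ monomials, whose coefficients are positive.*

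*Proof.* This holds for $i=0$. Suppose it holds for $f_1,\dots,f_4$ in (1). Then $f$ is a form of degree $d$ with positive coefficients. The $f_k$ use disjoint variables, so no two terms merge when (1) is expanded. This leaves $2\cdot(2^{d/2-1})^2=2^{d-1}$ monomials. $\square$

**Lemma 2.** *The output of a shallow network computing $f\in\mathcal F$ is not a product.*

*Proof.* Set the first half of the variables to $s$ and the second half to $t$. By (1) and Proposition 1, $f$ becomes

$$as^d+bt^d,\qquad a,b>0,\quad d\text{ even},$$

whose only real zero is $(0,0)$. A hidden unit becomes a linear form or a nonconstant monomial in $s,t$, so it vanishes at some real point other than $(0,0)$. Hence no hidden unit is a factor of $f$. $\square$

**Corollary 1.** *Whatever the signs of its weights, a shallow network computing $f\in\mathcal F$ has at least $2^{\sqrt n-1}$ hidden units.*

*Proof.* The output is a sum by Lemma 2. Apply Lemma 1 and Proposition 1. $\square$

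### 3.3 Discussion

Expanding $f$ gives a shallow network that attains the bound. **Thus a function computed by a tree of $n-1$ units needs exactly $2^{\sqrt n-1}$ hidden units at depth two, even when subtraction is allowed.** This contains both [3, Corollary 1], which assumes positive weights, and [3, Lemma 6], which assumes a sum of product units.

Lemma 2 takes the place of Lemmas 2–4 of [3], and Lemma 1 makes their Lemma 5 unnecessary. We never ask which variables occur in which factor, or whether terms cancel. One could also remove the sign restriction by proving that $f$ is irreducible, from the standard fact that the factors of a multilinear polynomial use disjoint variables. That route must again track variables through the factors.

The rank method used in [4] would not shorten the proof. The coefficient matrix of $f$, taken between the odd-indexed and even-indexed variables, has rank equal to the number of monomials of $f$. One would therefore still need Proposition 1, with a rank argument in place of the one-line Lemma 1. Product outputs that are not decomposable would also remain to be treated.

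## 4 The family $\mathcal G$

In the second family, the depth and the number of inputs are separate parameters.

### 4.1 Definition

Let $n\ge2$ and $i\ge0$. A network in $\mathcal G_{in}$ has layers $\ell^0,\dots,\ell^{2i}$ of $n$ units each, with $\ell^0_j=x_j$. For $k\ge1$, unit $\ell^k_j$ reads every unit of $\ell^{k-1}$ except $\ell^{k-1}_j$. It computes a positively weighted sum when $k$ is odd and a product when $k$ is even. The output $g$ is a positively weighted sum of all units of $\ell^{2i}$. The family $\mathcal G$ is the union of the $\mathcal G_{in}$.

The units of any one layer are nonzero forms of a common degree with nonnegative coefficients. Each product layer multiplies that degree by $n-1$, so $g$ is a form of degree $d=(n-1)^i$.

### 4.2 Theoretical results

The lower bound is Proposition 3. Again there are two steps:

1. Restrict $g$ to a plane on which no coefficient is missing (Proposition 2).
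2. Read off the bound for both kinds of output unit (Proposition 3).

Call a form $\sum_{k=0}^e c_ks^kt^{e-k}$ *full* if every $c_k$ is positive.

**Proposition 2.** *If $n\ge3$ and $i\ge1$, then $g(s,t,\dots,t)$ is full.*

*Proof.* Set $x_1=s$ and all other variables to $t$. Since nothing cancels, a product unit is full when all its inputs are full, and a sum unit is full when one of its inputs is full.

Units $2,\dots,n$ of $\ell^1$ are full, because each reads $x_1$ and at least one other variable. Whenever units $2,\dots,n$ of a sum layer are full, so is their product, which is unit $1$ of the next layer. That unit feeds units $2,\dots,n$ of the following sum layer, or else feeds the output. By induction the output is full. $\square$

**Proposition 3.** *Whatever the signs of its weights, a shallow network computing $g\in\mathcal G_{in}$ has at least $d=(n-1)^i$ hidden units.*

*Proof.* The case $d=1$ is trivial, so let $n\ge3$ and $i\ge1$. By Proposition 2, $g(s,t,\dots,t)$ contains all of $s^d,s^{d-1}t,\dots,t^d$.

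Substituting variables can only merge monomials, so $g$ has at least $d+1$ of them. If the output is a sum, Lemma 1 gives the bound.

Since both $s^d$ and $t^d$ occur, no variable divides $g$. If the output is a product, its factors are therefore all linear forms, and there are $d$ of them. $\square$

### 4.3 Discussion

**A function computed by $2ni+1$ units thus needs at least $(n-1)^i$ hidden units at depth two.** The proof in [3] passes through the stronger fact that $g$ contains all $\binom{n+d-1}{d}$ monomials of degree $d$, and this is what calls for their matching lemma (their Lemma 7). The lower bound needs only one monomial for each exponent of $x_1$, which is exactly what the substitution records.

## 5 Conclusion

Both lower bounds of Delalleau and Bengio follow from counting monomials and restricting the function to one plane. For $\mathcal F$, the restriction vanishes only at the origin, which no product of hidden units can do. For $\mathcal G$, the restriction has no missing coefficient, which settles both kinds of output unit.

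Like the original statements, these results concern exact representation over the reals by a single hidden layer. For approximation, and for separations between larger depths, see [2, 4, 7].

[^1]: The output product uses each hidden unit at most once. The last step of the proof of [3, Proposition 3] relies on this convention, as does the last step of our Proposition 3. The proof of Corollary 1 holds unchanged if repetitions are allowed.

## References

[1] Choe, Y.-B., Oxley, J. G., Sokal, A. D., and Wagner, D. G. (2004). Homogeneous multivariate polynomials with the half-plane property. *Advances in Applied Mathematics*, **32**, 88–187.

[2] Cohen, N., Sharir, O., and Shashua, A. (2016). On the expressive power of deep learning: A tensor analysis. In *COLT 2016*. arXiv:1509.05009.

[3] Delalleau, O. and Bengio, Y. (2011). Shallow vs. deep sum-product networks. In *Advances in Neural Information Processing Systems 24*.

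[4] Martens, J. and Medabalimi, V. (2014). On the expressive efficiency of sum product networks. arXiv:1411.7717.

[5] Poon, H. and Domingos, P. (2011). Sum-product networks: A new deep architecture. In *UAI 2011*.

[6] Shpilka, A. and Yehudayoff, A. (2010). Arithmetic circuits: A survey of recent results and open questions. *Foundations and Trends in Theoretical Computer Science*, **5**(3–4), 207–388.

[7] Telgarsky, M. (2016). Benefits of depth in neural networks. In *COLT 2016*, PMLR **49**, pages 1517–1539.
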